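\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\wh}{\widehat{\omega}}
\newcommand{\et}{\widetilde{\eta}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\title{Hermite Interpolation of Structured Backward Errors for Dissipative Hamiltonian Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The stability radius of a dissipative Hamiltonian (DH) system $\dot x=(J-R)Qx$ under Hermitian perturbations of $R$ is governed by the function $\omega\mapsto\sup_t\lmin(H_0(\omega)+tH_1(\omega))$, where $H_0,H_1$ are small Hermitian matrices. The subspace framework of Aliyev, Mehrmann and Mengi [\emph{arXiv:1808.03574}] rests on their theorem that a structure preserving projection Hermite interpolates this function. We give a short proof that differentiates neither eigenvalues nor Cholesky factors. At an interpolation frequency $\wh$ where the full and reduced functions are defined, their values agree. If $H_1(\wh)$ is indefinite, a condition that the original paper identifies with finiteness of the function, then the two functions differ by $O(|\omega-\wh|^2)$. Hence their derivatives agree as soon as one of them exists. No eigenvalue needs to be simple. An example of order five shows that indefiniteness cannot be dropped: without it, both derivatives may exist and be different.
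\\[10pt]
\noindent
\textbf{Key words.} Dissipative Hamiltonian System, Stability Radius, Structured Backward Error, Eigenvalue Optimization, Subspace Projection, Hermite Interpolation.
\\[5pt]
\noindent
\textbf{AMS subject classifications.} 65F15, 93D09, 93A15
\end{abstract}

\section{Introduction}

A \emph{dissipative Hamiltonian (DH) system} is a linear differential equation
\begin{equation}\label{DH}
\dot x\;=\;(J-R)Qx
\end{equation}
whose coefficients $J,R,Q\in\C^{n\times n}$ satisfy $J=-J^H$, $R=R^H\ge0$ and $Q=Q^H>0$. The structure keeps the eigenvalues of $(J-R)Q$ out of the open right half-plane, but a small change in the dissipation $R$ may move one of them onto the imaginary axis. The norm of the smallest Hermitian change that does so is a \emph{structured stability radius}. It was characterized by a min-max eigenvalue problem in \cite{MMS}; formulas for simultaneous perturbations of $J$ and $R$ are derived in \cite{BMPS}.

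For large $n$, Aliyev, Mehrmann and Mengi \cite{AMM} replace the min-max problem by a sequence of projected problems. Their main result \cite[Theorem 5.4]{AMM} is that the projected objective has the same value and derivative as the full one at each interpolation frequency. The proof first shows that the reduced problem is independent of the basis, and uses an adapted basis to match a matrix-valued function and its derivative. It then carries the derivative through a Cholesky factorization and several matrix products, and concludes with the formula for the derivative of a simple eigenvalue. An analogous result for the real stability radius \cite[Lemma 2.2]{Ali} also relies on a derivative formula, in that case for a simple singular value. Our references and comparisons are to the 2018 preprint \cite{AMM}; we have not had access to the text of its journal version \cite{AMM20}.

In this paper we estimate the difference of the two objectives instead of computing their derivatives. Both are obtained by applying one and the same map to a transfer function. The two transfer functions differ by a second order term, and the map is locally Lipschitz where the matrix $H_1$ defined below is indefinite. This also covers multiple eigenvalues, to which the derivative formula does not apply.

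The ingredients are known. Interpolation of transfer functions by projection is treated in \cite{GVV} and, with the DH structure preserved, in \cite{GPBS}; the projector argument that we use for it is that of Beattie and Gugercin \cite{BG}. Formulas for Hermitian perturbation problems in terms of the transfer matrix alone go back to Karow \cite{Kar}. The use of indefiniteness to confine the inner optimization variable is familiar from \cite{Kar,BKMS}, and Weyl's inequality appears in the convergence analysis of \cite{ABMSV}. What we add is their combination into a direct proof, and an example that marks the limit of the theorem. Apart from elementary linear algebra, the proof uses only Weyl's inequality
\begin{equation}\label{weyl}
|\lmin(A)-\lmin(A')|\;\le\;\|A-A'\|_2
\end{equation}
for the smallest eigenvalues of Hermitian matrices $A,A'$.

Section~\ref{sec:char} recalls the objective function and removes the Cholesky factor from it. Section~\ref{sec:main} proves the interpolation theorem. Section~\ref{sec:semi}, which is not needed for that proof, examines what happens when $H_1$ is not indefinite.

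\section{The Structured Stability Radius and Its Characterization}\label{sec:char}

Given a restriction matrix $B\in\C^{n\times m}$, let
\[
D(\omega):=(J-R)Q-\ri\omega I,\qquad G(\omega):=B^HQ\,D(\omega)^{-1}B,\qquad\omega\in\R.
\]
Thus $-G$ is the transfer function of $\dot x=(J-R)Qx+Bu$, $y=B^HQx$ on the imaginary axis. At a frequency where $D$ and $G$ are invertible, let $G^HG=LL^H$ be the Cholesky factorization, and put
\begin{equation}\label{eta}
\begin{gathered}
H_0:=L^{-1}L^{-H},\qquad H_1:=\ri\,L^{-1}(G^H-G)L^{-H},\\
\et(\omega):=\sup_{t\in\R}\,\lmin\big(H_0(\omega)+tH_1(\omega)\big)\;\in\;(0,\infty].
\end{gathered}
\end{equation}
In \cite{AMM}, $D(\omega)$ is written $W(\ri\omega)$ and $\et(\omega)$ is written $\et^{\rm Herm}(R;B,\ri\omega)$.

The function $\et$ is the square of the structured backward error
\[
\inf\big\{\|\Delta\|_2\;\big|\;\Delta=\Delta^H,\ \ri\omega\text{ is an eigenvalue of }(J-R-B\Delta B^H)Q\big\},
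\]
and the infimum of this backward error over $\omega$ is the structured stability radius; see \cite{MMS} and \cite[Section 5.1.1]{AMM}. This interpretation is not used below, since we work directly with \eqref{eta}.

\begin{lemma}\label{lem:chol}
Suppose that $D(\omega)$ and $G(\omega)$ are invertible, and set
\[
M:=G^{-1},\qquad X:=M^HM,\qquad Y:=\ri(M-M^H).
\]
Then $H_0=U^HXU$ and $H_1=U^HYU$ for a unitary matrix $U$. In particular, $\et=\sup_{t\in\R}\lmin(X+tY)$.
\end{lemma}

\begin{proof}
The matrix $U:=GL^{-H}$ is unitary because $G^HG=LL^H$. Substitute $L^{-H}=MU$ in \eqref{eta}, and use $M^H(G^H-G)M=M-M^H$.
\end{proof}

\section{Hermite Interpolation by Structure Preserving Projections}\label{sec:main}

Let the columns of $V_k$ be an orthonormal basis of a subspace $\mathcal V_k\subseteq\C^n$. The reduced DH system of \cite{GPBS,AMM} has the coefficients
\begin{equation}\label{red}
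\begin{gathered}
Q_k:=V_k^HQV_k,\qquad J_k:=W_k^HJW_k,\qquad R_k:=W_k^HRW_k,\\
B_k:=W_k^HB,\qquad\text{where}\quad W_k:=QV_kQ_k^{-1}.
\end{gathered}
\end{equation}
We attach the subscript $k$ to each quantity of Section~\ref{sec:char} when it is formed from $J_k,R_k,Q_k,B_k$. Fix $\wh\in\R$, and write $h:=\omega-\wh$ and $\widehat D:=D(\wh)$. The interpolation condition is
\begin{equation}\label{incl}
{\rm Im}(\widehat D^{-1}B),\ {\rm Im}(\widehat D^{-2}B)\;\subseteq\;\mathcal V_k,
\end{equation}
where ${\rm Im}$ denotes the column space. A term $O(h^2)$ is one whose norm is at most a constant times $h^2$ for all small $h$, including $h=0$.

\begin{lemma}\label{lem:transfer}
If $D(\wh)$ and $D_k(\wh)$ are invertible and \eqref{incl} holds, then $G(\omega)-G_k(\omega)=O(h^2)$.
\end{lemma}

\begin{proof}
From $W_kQ_k=QV_k$ and $W_k^HV_k=I$ we get $D_k=W_k^HDV_k$ and $B_k^HQ_k=B^HQV_k$. Hence $P:=V_kD_k^{-1}W_k^HD$, which is bounded near $\wh$, satisfies
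\[
(I-P)V_k=0,\qquad G-G_k=B^HQ\,(I-P)\,D^{-1}B.
\]
Since $D=\widehat D-\ri hI$, we have $D^{-1}B=\widehat D^{-1}B+\ri h\,\widehat D^{-2}B+O(h^2)$. By \eqref{incl}, $I-P$ annihilates the first two terms.
\end{proof}

We now come to the main result. Its invertibility assumptions are implicit in \cite{AMM}, as without them $\et(\wh)$ or $\et_k(\wh)$ is not defined.

\begin{theorem}\label{thm:main}
Consider the DH system \eqref{DH} and its reduction \eqref{red}. Suppose that $D(\wh)$, $D_k(\wh)$ and $G(\wh)$ are invertible and that \eqref{incl} holds.
\begin{enumerate}
\item[\bf (i)] We have $\et(\wh)=\et_k(\wh)$ in $(0,\infty]$. In particular, one side is finite if and only if the other is.
\item[\bf (ii)] If $H_1(\wh)$ is indefinite, then $\et$ and $\et_k$ are finite near $\wh$, and
\begin{equation}\label{contact}
\et(\omega)-\et_k(\omega)\;=\;O(h^2).
\end{equation}
Consequently, if one of them is differentiable at $\wh$, then so is the other, and $\et\,'(\wh)=\et_k'(\wh)$.
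\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:transfer}, $G_k(\wh)=G(\wh)$. So $M$ and $M_k$ exist and are continuous near $\wh$, and $M-M_k=M(G_k-G)M_k=O(h^2)$. It follows that
\begin{equation}\label{XY}
X-X_k=O(h^2),\qquad Y-Y_k=O(h^2).
\end{equation}

\textbf{(i)} Put $h=0$ in \eqref{XY}, and apply Lemma~\ref{lem:chol} to both systems.

\textbf{(ii)} The matrix $Y(\wh)=Y_k(\wh)$ is indefinite by Lemma~\ref{lem:chol}. By continuity, there are $c,\delta>0$ such that, for all small $h$, the norms of $X$ and $X_k$ are at most $c$, and each of $Y$ and $Y_k$ has an eigenvalue $\ge\delta$ and an eigenvalue $\le-\delta$. For $|t|>c/\delta$, inequality \eqref{weyl} gives
\[
\lmin(X+tY)\;\le\;c-\delta|t|\;<\;0\;<\;\lmin(X),
\]
and likewise for $X_k,Y_k$. Thus both suprema may be taken over $|t|\le c/\delta$, and both are finite. Using \eqref{weyl} once more, we obtain
\[
|\et-\et_k|\;\le\;\|X-X_k\|_2+\frac{c}{\delta}\,\|Y-Y_k\|_2\;=\;O(h^2).
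\]
Finally, a function that is $O(h^2)$ has derivative zero at $h=0$.
\end{proof}

\begin{remark}
Part (i) is \cite[Theorem 5.4(i)]{AMM}. Part (ii) of that theorem asserts equality of the derivatives when both $\et$ and $\et_k$ are differentiable, and hence finite, at $\wh$. In \cite{AMM}, finiteness of $\et(\wh)$ is taken to be equivalent to indefiniteness of $H_1(\wh)$; see Section 5.1.1 there, and the remark after Theorem 5.4. With this understanding, Theorem~\ref{thm:main} contains the whole of \cite[Theorem 5.4]{AMM}, and \eqref{contact} extends it to frequencies where neither function is differentiable.
\end{remark}

\section{The Semi-Definite Case}\label{sec:semi}

The equivalence just mentioned has an exception. If $H_1(\wh)$ is definite, then indeed $\et(\wh)=\infty$. But if it is semi-definite and singular, then $\et(\wh)\le x^HH_0(\wh)x<\infty$ for any unit null vector $x$ of $H_1(\wh)$. One may therefore ask whether differentiability of both functions suffices in this case, as the wording of \cite[Theorem 5.4(ii)]{AMM} would suggest. It does not.

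\begin{example}\label{ex}
Let
\[
N:=\begin{bmatrix}1+\ri&0&0\\1&3-3\ri&0\\0&1&1+\ri\end{bmatrix},\qquad
b:=N^2e_1=\begin{bmatrix}2\ri\\4-2\ri\\1\end{bmatrix}.
\]
Let $N_0$ be the leading $2\times2$ block of $N$, and let $b_0=N_0^2e_1$ consist of the first two entries of $b$. Define a system with $n=5$ and $m=2$ by
\[
Q:=I,\qquad J-R:=-\diag(N,\overline{N_0}),\qquad B:=\diag(b,\overline{b_0}).
\]
The matrix $R$ is strictly diagonally dominant with positive diagonal. So $R>0$, and the system and all its reductions are asymptotically stable. For $\wh=0$, the two spaces in \eqref{incl} span $\mathcal V_k:={\rm span}\{e_1,e_2,e_4,e_5\}$, and the reduction replaces $N,b$ by $N_0,b_0$.

Put $g(\omega):=b^H(N+\ri\omega I)^{-1}b$, and define $g_0$ in the same way from $N_0,b_0$. Then
\[
G=-\diag\big(g(\omega),\overline{g_0(-\omega)}\big),\qquad
G_k=-\diag\big(g_0(\omega),\overline{g_0(-\omega)}\big).
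\]
We have $g(\omega)=b^H(N-\ri\omega I-\omega^2N^{-1})e_1+O(\omega^3)$, and similarly for $g_0$. Since $N^{-1}e_1=\big(\frac{1-\ri}{2},-\frac16,\frac{1-\ri}{12}\big)^T$, this yields
\[
\begin{split}
g(\omega)&=6-2\omega+\tfrac{19+17\ri}{12}\,\omega^2+O(\omega^3),\\
g_0(\omega)&=6-2\omega+\tfrac{20+16\ri}{12}\,\omega^2+O(\omega^3).
\end{split}
\]
In particular, $G(0)=G_k(0)=-6I$, so that $H_1(0)=0$ and $\et(0)=\et_k(0)=1/36$.

For small $\omega\ne0$, both $G$ and $G_k$ have the form $-\diag(z_1,z_2)$, where the imaginary parts $\beta_j$ of $z_j$ satisfy $\beta_1>0>\beta_2$. The eigenvalues $(1-2t\beta_j)/|z_j|^2$ of $X+tY$ are affine in $t$ with slopes of opposite signs. The supremum is thus attained where they cross, and its reciprocal is
\[
\theta\,|z_2|^2+(1-\theta)\,|z_1|^2,\qquad\theta:=\frac{\beta_1}{\beta_1-\beta_2}.
\]
For both systems, $|z_1|^2=36-24\omega+O(\omega^2)$ and $|z_2|^2=36+24\omega+O(\omega^2)$. However, $\theta=\frac{17}{33}+O(\omega)$ for the full system, whereas $\theta=\frac12+O(\omega)$ for the reduced one. Therefore
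\[
1/\et(\omega)=36+\tfrac{8}{11}\,\omega+O(\omega^2),\qquad 1/\et_k(\omega)=36+O(\omega^2).
\]
Both functions are differentiable at $0$, yet $\et\,'(0)=-1/1782$ and $\et_k'(0)=0$.
\end{example}

\begin{remark}
The derivative formula used in \cite{AMM} presupposes that the supremum in \eqref{eta} at $\wh$ is attained at some $\widehat t$, and that $\lmin(H_0(\wh)+\widehat tH_1(\wh))$ is simple. If we assume this, and that $\et$ and $\et_k$ are both differentiable at $\wh$, then the derivatives in Theorem~\ref{thm:main} agree even when $H_1(\wh)$ is semi-definite. Indeed, $\varphi:=\lmin(X+\widehat tY)$ is then differentiable at $\wh$, and $\varphi_k:=\lmin(X_k+\widehat tY_k)=\varphi+O(h^2)$ by \eqref{weyl} and \eqref{XY}. The functions $\et-\varphi$ and $\et_k-\varphi_k$ are nonnegative and vanish at $\wh$, so $\et\,'=\varphi'=\varphi_k'=\et_k'$ there. Hence no case within the reach of that formula is lost.
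\end{remark}

\section{Concluding Remarks}

When $H_1(\wh)$ is indefinite, Hermite interpolation of the structured backward error follows from interpolation of the transfer function together with Weyl's inequality. The argument is not tied to second order. If $\mathcal V_k$ contains ${\rm Im}(\widehat D^{-\ell}B)$ for $\ell=1,\dots,q$, then expanding $D^{-1}B$ to $q$ terms in Lemma~\ref{lem:transfer} gives \eqref{contact} with $O(|h|^q)$ in place of $O(h^2)$, under the same invertibility and indefiniteness assumptions.

The constant in \eqref{contact} depends on $\|D_k(\wh)^{-1}\|_2$, and so on the subspace. A rate-of-convergence analysis for the subspace framework at a nonsmooth minimizer would need bounds that are uniform in $k$, and is not attempted here.

\end{document}
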